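# Fundamental Limits of Linearly Separable Distributed Computing with Polynomial Subpacketization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work considers a user who wants $L$ independent linear combinations of $K$ subfunction outputs, from servers that each compute at most $M$ subfunctions. If the outputs cannot be split into packets, linear schemes over large fields need a worst-case communication rate of at least $LK/(L+M+1)$. The cut-set bound is only $R_0=\max\{L,K/M\}$, and the two can differ by a factor of order $\sqrt K$.

We show that polynomially many packets and servers essentially close this gap. For fixed $\gamma>0$, if $LM\le K^{1-\gamma}$ or $LM\ge K^{1+\gamma}$, we achieve the rate $(1+o(1))R_0$ with zero error, for every demand over every field. Over finite fields this is asymptotically optimal, even among nonlinear codes, for every demand that involves all $K$ subfunctions. For arbitrary $(K,L,M)$, we come within a factor $O(K^\eta)$ of $R_0$ with polynomial resources, for any fixed $\eta>0$, and within a factor of five with quasi-polynomial resources. Polynomial subpacketization is also necessary: over large finite fields, and for $2\le L,M\le K/2$, linear schemes with worst-case rate at most $\frac32R_0$ need at least $\Gamma^{1/4}/3$ packets, where $\Gamma=\min\{LM,K^2/(LM)\}$. Finally, when $LM\le K^{1-\gamma}$ and enough servers are available, we approach the straggler tradeoff of a single function while delivering all $L$.

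**Index Terms.** Coded distributed computation, linearly separable functions, subpacketization, tilings, communication-computation tradeoff.

## I. Introduction

Many distributed workloads consist of expensive local computations followed by a linear aggregation. The cost of sending the local results to the user then depends on how much each server can compute. Namboodiri, Peter, Malak, and Elia [1] isolated this tradeoff in the $(K,L,M)$ distributed linearly separable function computation problem. A user requests $L$ linear combinations of $K$ subfunction outputs. A master node may employ any number of servers and assign any $M$ subfunctions to each. The goal is to minimize the total communication.

For linear schemes that never split an output into packets, [1] achieves the rate
$$\min\left\{K,\;L\left\lceil \frac{K}{L+M-1}\right\rceil\right\} \tag{1}$$
and proves it order-optimal over large fields. A single function costs about $K/M$. Hence, for $L\le M$ and large $K$, the rate (1) saves at most a factor of about two over serving the $L$ functions separately. For $L=M=K^{1/3}$, it is about $K/2$, although one function costs $K^{2/3}$ and the entire requested output has size $K^{1/3}$.

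This leaves two questions. Is the cost in (1) inherent to the problem? If it is not, can it be avoided without the exponential numbers of packets and servers that combinatorial coding schemes often require?

We show that polynomial resources suffice to avoid it. In the example above, all $K^{1/3}$ functions together cost $(1+o(1))K^{2/3}$, which is asymptotically the cost of one.

### A. Related Works

The closest works are [1] and its multi-user continuation [2]. Specialized to one user, [2] sharpens the converse to $LK/(L+M-1)$ over the reals and in the large-field limit. Both works exclude subpacketization. Their matrix factorization problem also appears in complexity theory, as the outer dimension of Paturi and Pudlák [3].

Linearly separable computation was introduced by Wan, Sun, Ji, and Caire [4], [5], who allow subpacketization and stragglers and focus on the cyclic assignment. With $K$ servers, no stragglers, random demands over a large field, and $L\le K-M+1$, their converse for that assignment is again $LK/(L+M-1)$. Splitting the outputs is therefore not enough unless the assignment also changes. Recent works treat prescribed heterogeneous assignments [6] and deterministic demands [7]. The case $L=1$ is gradient coding [8], [9]. Further related models have generic linear observations [10], or caches at the sources and a single requested combination [11].

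Our cancellation mechanism builds on the coded multicasting of coded caching [12] and Coded MapReduce [13]. There, a receiver removes interference by using its side information. Our user has none, so we arrange for the interference to involve few subfunctions and let other servers send it.

The design we use for this purpose is a relative of placement delivery arrays [14]. Shanmugam, Tulino, and Dimakis [15] obtained polynomial subpacketization in coded caching at a constant cache fraction, using the graphs of Alon, Moitra, and Sudakov [16]. Our problem requires the analogue of a polynomially small cache fraction, with a load close to its reciprocal. We construct this directly, using sets with small pairwise intersections in the manner of Nisan and Wigderson [17].

### B. Contributions

Two quantities govern our results:
$$R_0=\max\left\{L,\frac KM\right\},\qquad \Gamma=\min\left\{LM,\frac{K^2}{LM}\right\}. \tag{2}$$
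We always have $1\le\Gamma\le K$, and $\Gamma$ is close to $K$ only when $LM$ is close to $K$.

- **Achievability.** Theorem 1 gives a zero-error linear scheme for every field and demand, with a task assignment that does not depend on the demand. For fixed $\gamma,\eta>0$, polynomially many packets and servers give the rate $(1+o(1))R_0$ when $\Gamma\le K^{1-\gamma}$, and the rate $25\Gamma^\eta R_0$ for all parameters (Corollary 1).

- **Optimality of the rate.** Over a finite field, no code has rate below $R_0$ on a full-rank demand without zero columns (Theorem 2). Our guarantees thus hold for each such demand, and not only in the worst case.

- **Necessary subpacketization.** Theorem 3 is a converse for linear schemes over finite fields at every subpacketization. Over large finite fields, for $2\le L,M\le K/2$ and $LM$ sufficiently far from $K$, it shows together with Theorem 1 that near-optimal linear schemes require $\Gamma^{\Theta(1)}$ packets (Theorem 4).

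- **Stragglers.** When $LM$ is sufficiently smaller than $K$ and there are enough servers, the gradient coding tradeoff can be approached for all $L$ functions at once (Theorem 5).

The exponents in our polynomial bounds are large, so the results are asymptotic in nature.

### C. Organization

Section II gives the model. Section III presents the scheme, and Section IV the converses and optimality statements. Section V treats stragglers, and Section VI concludes.

### D. Notations and Definitions

We write $[n]=\{1,\dots,n\}$ and $[m:n]=\{m,\dots,n\}$. The symbol $\otimes$ is the Kronecker product, and $\mathbf I_P$ is the $P\times P$ identity matrix. For a subset $\mathcal B$ and an element $\tau$ of an abelian group, $\mathcal B+\tau=\{z+\tau:z\in\mathcal B\}$. Over $\mathbb F_q$, entropies are taken to the base $q$.

## II. System Model and Problem Formulation

Let $\mathbb F$ be a field, $K\ge2$, and $L,M\in[K]$. Dataset $W_j$ has the subfunction output $X_j=f_j(W_j)\in\mathbb F^T$. As in [1], there are three phases.

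*Demand phase:* The user announces a matrix $\mathbf D=[d_{\ell,j}]\in\mathbb F^{L\times K}$ of rank $L$, and requests
$$F_\ell=\sum_{j\in[K]}d_{\ell,j}X_j,\qquad \ell\in[L].$$

*Computing phase:* The master chooses the number of servers $N$ and sets $\mathcal M_n\subseteq[K]$ with $|\mathcal M_n|\le M$. Server $n$ computes $X_j$ for all $j\in\mathcal M_n$. Each of these subfunctions counts in full against the budget $M$, even if the server uses only part of its output.

*Communication phase:* Each server sends the user a function of its own outputs. The servers do not communicate with one another, and the user has no side information.

In a *linear scheme with subpacketization $P$*, each $X_j$ is cut into $P$ equal packets. A transmission is a linear combination of packets held by one server. A scheme with $m$ transmissions has rate $R=m/P$. It must decode correctly for all values of the outputs, which means that
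$$\mathbf D\otimes\mathbf I_P=\mathbf C\mathbf A,\qquad \mathbf C\in\mathbb F^{LP\times m},\quad \mathbf A\in\mathbb F^{m\times KP}, \tag{3}$$
where each row of $\mathbf A$ is supported on at most $M$ of the $K$ column blocks. Let $R_P^*(K,L,M)$ be the least rate that such schemes achieve for all demands. The setting of [1] is $P=1$.

Over $\mathbb F_q$ we also consider *general codes*. Here server $n$ sends an arbitrary function of its outputs that takes at most $q^{R_nT}$ values, and the rate is $\sum_nR_n$. The outputs are independent and uniform, and the error probability must vanish as $T\to\infty$. Let $R^*_{\mathbf D}(M)$ be the infimum of the rates achievable in this sense for the demand $\mathbf D$. Every linear scheme gives a general code of the same rate.

## III. Achievability

For $\eta\in(0,1]$, define
$$u(\eta)=\lceil 9/\eta^2\rceil,\qquad \kappa(\eta)=6u(\eta)^2\log_2\big(2u(\eta)\big).$$

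**Theorem 1.** *Consider the $(K,L,M)$ problem over any field. Let $\eta\in(0,1]$, and let $J$ be an integer with $\max\{2,\Gamma\}\le J\le K$. There is a task assignment, independent of the demand, under which every demand is served by a linear scheme of rate*
$$R\le R_0\left(1+6(2J)^\eta\sqrt{\Gamma/J}\right). \tag{4}$$
*The scheme has subpacketization $P\le(2J)^{\kappa(\eta)}$ and uses $N\le4PK/M$ servers. Each subfunction is computed by at most $2P$ servers.*

The proof has two ingredients. Lemma 1 turns a family of tilings into a computing scheme, and Lemma 2 constructs such a family in a small group. We first illustrate the cancellation behind Lemma 1.

**Example 1.** Let $(K,L,M)=(12,2,2)$, and cut each output into packets $X_j(1),\dots,X_j(12)$. For each pair $\{j,k\}$, one server sends $X_j(k)+X_k(j)$. To obtain packet $y$ of $F_\ell$, the user forms
$$\sum_{j\ne y}d_{\ell,j}\big(X_j(y)+X_y(j)\big)=F_\ell(y)+\Big[\sum_{j\ne y}d_{\ell,j}X_y(j)-d_{\ell,y}X_y(y)\Big].$$
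The bracket depends only on $X_y$, so any server holding $X_y$ can send it. The rate is $(66+24)/12=7.5$. Without subpacketization, the optimal rate over large fields is $8$ [1, Theorem 6]. The saving arises because the same $66$ sums serve both functions.

### A. Computing Schemes from Tiling Families

**Definition 1 (Tiling Family).** Let $\mathcal Y$ be a finite abelian group. A $(J,G,\Omega)$ tiling family in $\mathcal Y$ consists of sets $\mathcal B_a\subseteq\mathcal Y$ and elements $\tau_a(c)\in\mathcal Y$, for $a\in[J]$ and $c$ in an index set of size $G$, such that for every $a\in[J]$:

1. the $G$ translates $\mathcal B_a+\tau_a(c)$ partition $\mathcal Y$;
2. the set $\mathcal E_a=\bigcup_{a'\ne a}\bigcup_c\big(\mathcal B_a+\tau_{a'}(c)\big)$ has size at most $\Omega|\mathcal B_a|$.

Thus a tile covers the group when moved by its own shifts, but grows by a factor of at most $\Omega$ under the shifts of all the other tiles.

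**Lemma 1.** *Suppose that a group of order $P$ contains a $(J,G,\Omega)$ tiling family. Then, over any field, there is a demand-independent assignment under which every demand is served by a linear scheme with subpacketization $P$ and rate*
$$R\le L+\frac KM+G\left\lceil\frac KJ\right\rceil+\frac{\Omega LK}{GM}. \tag{5}$$
*The assignment has at most $4PK/M$ servers and places each subfunction on at most $2P$ of them.*

*Proof.* Partition $[K]$ into $g=\lceil K/J\rceil$ intervals $\mathcal K_1,\dots,\mathcal K_g$ of size at most $J$. Let $\nu(j)$ be the index of the interval containing $j$. Give each $j$ a label $a(j)\in[J]$, with distinct labels inside each interval. We abbreviate $\mathcal B_{a(j)},\mathcal E_{a(j)},\tau_{a(j)}$ to $\mathcal B_j,\mathcal E_j,\tau_j$.

Index the packets of $X_j$ as $X_j(y)$, $y\in\mathcal Y$, and define
$$\mathcal S(z)=\{j:z\in\mathcal B_j\},\qquad \mathcal T(y)=\{j:y\in\mathcal E_j\}.$$
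Since $|\mathcal B_j|=P/G$, double counting gives
$$\sum_{z\in\mathcal Y}|\mathcal S(z)|=\frac{KP}{G},\qquad \sum_{y\in\mathcal Y}|\mathcal T(y)|\le\frac{\Omega KP}{G}. \tag{6}$$

*Task assignment.* For each $z$, list $\mathcal S(z)$ in increasing order and cut it into $\lceil|\mathcal S(z)|/M\rceil$ consecutive parts of size at most $M$. Assign each part to a new *summation server*. In the same way, distribute each $\mathcal T(y)$ over $\lceil|\mathcal T(y)|/M\rceil$ new *correction servers*.

This uses at most $2P\lceil K/M\rceil\le4PK/M$ servers. Subfunction $j$ is on $|\mathcal B_j|+|\mathcal E_j|\le2P$ of them. The assignment does not depend on $\mathbf D$.

*Transmissions of the summation servers.* For every $z$, $\nu$, and $c$, define
$$x(z,\nu,c)=\sum_{k\in\mathcal S(z)\cap\mathcal K_\nu}X_k\big(z+\tau_k(c)\big). \tag{7}$$
Each summation server of $z$ sends its own part of (7), for every $c$ and every interval $\mathcal K_\nu$ that its task set meets. By adding these parts, the user obtains all the sums (7).

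Both the task sets and the intervals are consecutive. Hence, for a fixed $z$, the number of pairs of a server and an interval that meet is at most
$$\lceil|\mathcal S(z)|/M\rceil+g-1\le|\mathcal S(z)|/M+g.$$
By (6), the number of these transmissions is at most
$$G\left(\frac{KP}{GM}+gP\right)=P\left(\frac KM+Gg\right). \tag{8}$$

*Transmissions of the correction servers, and decoding.* Fix $y\in\mathcal Y$ and $\ell\in[L]$. By the first tiling property, for each $j$ there is a unique pair $(z_j,c_j)$ with
$$z_j\in\mathcal B_j,\qquad y=z_j+\tau_j(c_j).$$
The term $k=j$ of $x(z_j,\nu(j),c_j)$ is therefore $X_j(y)$. The user computes
$$\sum_{j\in[K]}d_{\ell,j}\,x\big(z_j,\nu(j),c_j\big)=F_\ell(y)+\sum_{k\in[K]}I_{\ell,y,k}, \tag{9}$$
where the interference from subfunction $k$ is
$$I_{\ell,y,k}=\sum_{\substack{j\in\mathcal K_{\nu(k)}\setminus\{k\}\\ z_j\in\mathcal B_k}}d_{\ell,j}\,X_k\big(z_j+\tau_k(c_j)\big). \tag{10}$$
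This is a linear combination of packets of $X_k$ alone.

Suppose that some $j$ occurs in (10). Then $a(j)\ne a(k)$, and
$$y=z_j+\tau_j(c_j)\in\mathcal B_k+\tau_j(c_j)\subseteq\mathcal E_k.$$
Consequently, $I_{\ell,y,k}=0$ unless $k\in\mathcal T(y)$.

For every $\ell$, each correction server of $y$ sends the sum of $I_{\ell,y,k}$ over the indices $k$ in its task set. Subtracting these transmissions from (9) gives $F_\ell(y)$. By (6), the number of corrections is at most
$$L\sum_{y\in\mathcal Y}\left(\frac{|\mathcal T(y)|}{M}+1\right)\le P\left(\frac{\Omega LK}{GM}+L\right). \tag{11}$$
Adding (8) and (11) and dividing by $P$ proves (5). ∎

**Example 2.** Take $\mathcal Y=\mathbb Z_G^J$ and $\mathcal B_a=\{z:z_a=0\}$. Let $\tau_a(c)$ have the entry $c\in\mathbb Z_G$ in position $a$ and zeros elsewhere. This is the coordinate partition familiar from coded caching [14]. It has $\Omega=1$, because the shifts of one label do not affect any other tile. For $(K,L,M)=(460,12,12)$, the choice $J=460$ and $G=21$ in (5) gives $R<94$, while (1) gives $240$. However, the group has order $G^J$.

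### B. Tiling Families of Polynomial Size

To make the group small, the labels must share coordinates. We spread each shift over many coordinates, so that its effects add up on its own tile and remain small on every other tile.

**Lemma 2.** *Let $J\ge2$, $u\ge1$, $r=\lceil\log_2J\rceil$, and $b\in[0:r]$ be integers. There is a $(J,\,2^b,\,e^{2r/\sqrt u})$ tiling family in a group of order $(2u)^{6u^2b}$.*

*Proof.* For $b=0$, take the trivial group. Assume from now on that $b\ge1$.

*Choice of coordinates.* We first choose words $\lambda_1,\dots,\lambda_J$ over the alphabet $[6u]$, with positions indexed by $[b]\times[u]$, such that any two agree in fewer than $r$ positions. The fraction of all words that agree with a given word in at least $r$ positions is at most
$$\binom{bu}{r}(6u)^{-r}\le(eu)^r(6u)^{-r}<2^{-r}\le\frac1J,$$
where we used $b\le r$. The words can therefore be chosen greedily.

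Let $\mathcal Y=\mathbb Z_{2u}^{[b]\times[u]\times[6u]}$, which has the stated order. For $a\in[J]$ and $i\in[b]$, let $v_{a,i}\in\mathcal Y$ be the indicator vector of the $u$ coordinates
$$\{(i,t,\lambda_a(i,t)):t\in[u]\}.$$
Define the homomorphism $h_a:\mathcal Y\to\mathbb Z_{2u}^b$ by
$$h_a(y)_i=\sum_{t\in[u]}y\big(i,t,\lambda_a(i,t)\big),\qquad i\in[b].$$
Its components use disjoint sets of coordinates, so $h_a$ is onto and all its fibers have the same size. Set
$$\mathcal B_a=h_a^{-1}\big([0:u-1]^b\big),\qquad \tau_a(c)=\sum_{i\in[b]}c_iv_{a,i},\quad c\in\{0,1\}^b.$$

*First property.* We have $h_a(\tau_a(c))=uc$, and hence
$$\mathcal B_a+\tau_a(c)=h_a^{-1}\big([0:u-1]^b+uc\big).$$
The $2^b$ boxes on the right partition $\mathbb Z_{2u}^b$. Their preimages therefore partition $\mathcal Y$.

*Second property.* Let $a'\ne a$, and let $\delta_i$ be the number of $t\in[u]$ with $\lambda_a(i,t)=\lambda_{a'}(i,t)$. Then
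$$h_a(\tau_{a'}(c))_i=c_i\delta_i,\qquad 0\le\delta_i\le u,\qquad \sum_{i\in[b]}\delta_i<r.$$
Represent residues by integers in $[0:2u-1]$. Adding $c_i\delta_i$ to an element of $[0:u-1]$ causes no wraparound. Thus, for every $y\in\mathcal E_a$, the vector $w=h_a(y)$ satisfies
$$\sum_{i\in[b]}\max\{0,\;w_i-(u-1)\}\le r. \tag{12}$$
Condition (12) does not involve $a'$ or $c$, so it controls the whole union $\mathcal E_a$ at once.

We count the vectors satisfying (12) by the number $s$ of entries that exceed $u-1$. There are $\binom bs$ choices for their positions. Their excesses are $s$ positive integers with sum at most $r$, which leaves at most $\binom rs$ choices. The other entries have $u^{b-s}$ choices. The box defining $\mathcal B_a$ has $u^b$ elements, and so
$$\frac{|\mathcal E_a|}{|\mathcal B_a|}\le\sum_{s\ge0}\binom bs\binom rs u^{-s}\le\sum_{s\ge0}\left(\frac{(r/\sqrt u)^s}{s!}\right)^2\le e^{2r/\sqrt u}.$$
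This proves Lemma 2. ∎

*Proof of Theorem 1.* Checking the cases $LM\le K$ and $LM\ge K$ in (2) gives
$$L+\frac KM=R_0\left(1+\frac\Gamma K\right),\qquad K\sqrt{\frac LM}=R_0\sqrt\Gamma,\qquad \frac1\Gamma\le\frac LM\le\Gamma. \tag{13}$$
Since $J\ge\Gamma$, we have $1\le JL/M\le J^2$. Hence $b=\lceil\frac12\log_2(JL/M)\rceil$ lies in $[0:r]$, where $r=\lceil\log_2J\rceil$, and $G=2^b$ satisfies
$$\sqrt{JL/M}\le G<2\sqrt{JL/M}. \tag{14}$$
Apply Lemma 2 with this $b$ and $u=u(\eta)$. Using $e^{2/3}<2$ and $2^r<2J$, we obtain
$$\Omega=e^{2r/\sqrt u}\le e^{2r\eta/3}\le(2J)^\eta,\qquad P\le(2u)^{6u^2r}\le(2J)^{\kappa(\eta)}.$$
Now apply Lemma 1. From (13), (14), and $\lceil K/J\rceil\le2K/J$,
$$G\left\lceil\frac KJ\right\rceil\le4R_0\sqrt{\frac\Gamma J},\qquad \frac{\Omega LK}{GM}\le\Omega R_0\sqrt{\frac\Gamma J}.$$
Also, $\Gamma/K\le\sqrt{\Gamma/J}$. Therefore (5) is at most $R_0\big(1+(5+\Omega)\sqrt{\Gamma/J}\big)$, which implies (4). The remaining claims are those of Lemma 1. ∎

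### C. Resulting Rates

For $\delta\in(0,1]$, let $\kappa_\delta=3\kappa\big(\delta/(2+2\delta)\big)$.

**Corollary 1.** *Over any field, the following are achievable for all demands by linear schemes with $N\le4PK/M$ servers.*

*(a) If $\gamma\in(0,1]$ and $\Gamma\le K^{1-\gamma}$, then $R\le(1+12K^{-\gamma/4})R_0$ with $P\le(2K)^{\kappa(\gamma/4)}$.*

*(b) If $\varepsilon,\delta\in(0,1]$, $\Lambda=64\Gamma/\varepsilon^2$, and $K\ge\Lambda^{1+\delta}$, then $R\le(1+\varepsilon)R_0$ with $P\le\Lambda^{\kappa_\delta}$.*

*(c) For all $(K,L,M)$ and $\eta\in(0,1]$, $R\le25\,\Gamma^\eta R_0$ with $P\le(4\Gamma)^{\kappa(\eta)}$.*

*(d) For all $(K,L,M)$, $R\le5R_0$ with $P\le(18r^2)^{486r^5}$, where $r=\lceil\log_2K\rceil$.*

*Proof.* For (a), take $J=K$ and $\eta=\gamma/4$ in Theorem 1.

For (b), take $J=\lceil\Lambda^{1+\delta}\rceil\le K$ and $\eta=\delta/(2+2\delta)\le1/4$. Then $J^{\eta-1/2}\le\Lambda^{-1/2}$, so the excess term in (4) is at most $6\cdot2^{1/4}\varepsilon/8<\varepsilon$. Moreover, $2J\le\Lambda^3$.

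For (c), take $J=\max\{2,\lceil\Gamma\rceil\}\le2\Gamma$.

For (d), use Lemmas 1 and 2 with $J=K$, $u=9r^2$, and $G$ as in (14). Then $\Omega<2$, and $G=x\sqrt{LK/M}$ for some $x\in[1,2)$. Since $x+2/x\le3$, (5) gives $R\le L+K/M+3\sqrt{LK/M}\le5R_0$. ∎

**Remark 1.** In (b), the bound on the subpacketization depends on $(K,L,M)$ only through $\Gamma$. It is independent of the library size when $L$ and $M$ are fixed. If instead $L=\alpha K$ and $M=\beta K$ for fixed $\alpha,\beta>0$, then for large $K$ a constant number of packets and servers achieves the rate $(1+\varepsilon)L$. In that regime, (1) is at least $L/(\alpha+\beta)$.

**Remark 2.** The sums (7) do not depend on $\mathbf D$. When $LM\le K^{1-\gamma}$, the corrections (11) are a vanishing fraction of the rate in (a). Almost all the communication can then take place before the user chooses the demand.

## IV. Converses and Order-Optimality

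We first record the standard cut-set bound, which shows that the rates above are nearly optimal. We then bound the subpacketization needed to approach it.

### A. Information-Theoretic Converse

**Theorem 2.** *If $\mathbf D\in\mathbb F_q^{L\times K}$ has rank $L$ and no zero column, then $R^*_{\mathbf D}(M)\ge R_0$.*

*Proof.* Let $Z$ be the collection of all messages, let $F=(F_1,\dots,F_L)$, and let $p_e$ be the error probability. Fano's inequality gives $H(F\mid Z)\le\xi$, where $\xi=1+p_eLT=o(T)$. Thus
$$LT=H(F)\le H(Z)+\xi\le RT+\xi.$$
Let $X_{-j}$ denote all outputs other than $X_j$. Column $j$ of $\mathbf D$ is nonzero, and $X_{-j}$ determines the messages of the servers that do not hold $j$. Hence
$$T=H(F\mid X_{-j})\le H(Z\mid X_{-j})+\xi\le T\sum_{n:\,j\in\mathcal M_n}R_n+\xi. \tag{15}$$
Summing over $j$ gives $KT\le MRT+K\xi$. Letting $T\to\infty$ yields $R\ge L$ and $R\ge K/M$. ∎

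### B. Converse Under Limited Subpacketization

The next bound extends the counting method of [1]–[3] to the factorization (3). For $P=1$, it is the counting bound of [1, Theorem 3].

**Theorem 3.** *Over $\mathbb F_q$, for every $P\ge1$,*
$$R_P^*(K,L,M)\ge\frac{LK}{\min\{M+LP^2,\;L+MP^2\}+P\log_q\binom KM}. \tag{16}$$

*Proof.* Write $R=R_P^*(K,L,M)$ and $m=RP$. The row space of any $L\times K$ matrix lies in that of a matrix of rank $L$. Therefore all $q^{LK}$ matrices $\mathbf D$ have a factorization (3) with inner dimension $m$, after padding with zeros if needed. For each row $i$ of $\mathbf A$, choose an $M$-subset $\mathcal A_i\subseteq[K]$ that contains its block support. There are $\binom KM^m$ possible collections of these sets. We now count the demands in two ways.

First, fix the sets $\mathcal A_i$ and the matrix $\mathbf C$, which has $q^{LPm}$ possible values. Let $\mathcal O_j$ be the span of the columns $i$ of $\mathbf C$ for which $j\in\mathcal A_i$. Then $\sum_j\dim\mathcal O_j\le mM$. By (3), column $j$ of $\mathbf D$ belongs to the subspace
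$$\mathcal U_j=\{\mathbf d\in\mathbb F_q^L:\ \mathbf d\otimes\mathbb F_q^P\subseteq\mathcal O_j\}.$$
Since $\mathcal U_j\otimes\mathbb F_q^P\subseteq\mathcal O_j$, we have $\dim\mathcal U_j\le(\dim\mathcal O_j)/P$. At most $q^{mM/P}$ demands are thus compatible with our choices, and
$$q^{LK}\le\binom KM^m q^{LPm+mM/P}. \tag{17}$$

Second, fix the sets $\mathcal A_i$ and the matrix $\mathbf A$, which then has at most $q^{MPm}$ possible values. Every row of $\mathbf D$ belongs to the subspace
$$\{\mathbf v\in\mathbb F_q^K:\ \mathbf v\otimes\mathbb F_q^P\subseteq\operatorname{Rowspace}(\mathbf A)\},$$
whose dimension is at most $m/P$. Hence
$$q^{LK}\le\binom KM^m q^{MPm+mL/P}. \tag{18}$$
Taking logarithms in (17) and (18) and substituting $m=RP$ proves (16). ∎

We can now determine the subpacketization of near-optimal linear schemes, up to the constant in its exponent.

**Theorem 4.** *Let $\varepsilon\in(0,\frac12]$ and $\delta\in(0,1]$. Suppose that $2\le L,M\le K/2$, that $q\ge\binom KM$, and that $K\ge(64\Gamma/\varepsilon^2)^{1+\delta}$. Over $\mathbb F_q$, the least $P$ for which $R_P^*(K,L,M)\le(1+\varepsilon)R_0$ satisfies*
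$$\frac13\,\Gamma^{1/4}\le P\le\left(\frac{64\Gamma}{\varepsilon^2}\right)^{\kappa_\delta}. \tag{19}$$
*The lower bound does not require the last assumption on $K$.*

*Proof.* The upper bound is Corollary 1(b). For the lower bound, suppose that $R_P^*\le\frac32R_0$, and put $Q=LK/R_0=\min\{LM,K\}$. The assumptions on $L$ and $M$ give $L,M\le Q/2$. The assumption on $q$ gives $P\log_q\binom KM\le P^2$. Theorem 3 then implies
$$M+(L+1)P^2\ge\tfrac23Q,\qquad L+(M+1)P^2\ge\tfrac23Q.$$
Since $L+1\le\frac32L$ and $M+1\le\frac32M$, we obtain $P^2\ge Q/(9L)$ and $P^2\ge Q/(9M)$. Multiplying these gives $P^4\ge Q^2/(81LM)=\Gamma/81$. ∎

**Remark 3.** Let $L=M=\lfloor K^\alpha\rfloor$ with $0<\alpha<1$ fixed, and let $q\ge\binom KM$. By (16), the worst-case rate without subpacketization is at least $(\frac12-o(1))K$. If $\alpha\ne\frac12$, polynomial subpacketization lowers it to $(1+o(1))K^{\max\{\alpha,1-\alpha\}}$, which is asymptotically optimal by Theorem 2. If $\alpha=\frac12$, it lowers the rate to $O(K^{1/2+\eta})$ for any fixed $\eta>0$.

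## V. Tradeoff Between Rate and Number of Stragglers

We now fix the number of servers $N$ and require decoding from any $N-S$ of them. As in [9], all messages have the same length. The rate is the total length of $N-S$ messages, divided by $T$. Let $\rho=NM/K$, the largest possible average number of servers per subfunction.

**Theorem 5.** *Let $\varepsilon\in(0,\frac12)$, $\delta\in(0,1]$, and $\Lambda=64LM/\varepsilon^2$. Suppose that $K\ge\Lambda^{1+\delta}$, that $\rho\ge2\Lambda^{\kappa_\delta}/\varepsilon$, and that $S<(1-2\varepsilon)\rho$. Then every demand over $\mathbb F_q$ has a linear scheme with subpacketization at most $N^2$ that tolerates any $S$ stragglers and has rate*
$$R\le\frac{N-S}{(1-2\varepsilon)\rho-S}. \tag{20}$$
*Conversely, if the demand has no zero column, every general code with equal message lengths that tolerates any $S$ stragglers has rate at least $(N-S)/(\rho-S)$.*

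*Proof.* For the converse, some subfunction is held by at most $\rho$ servers. It must be held by more than $S$ servers, and we let $S$ of these straggle. By (15), the remaining ones must send at least $T-o(T)$ symbols together. Each message therefore has length at least $(T-o(T))/(\rho-S)$.

For achievability, the assumption on $K$ implies $LM\le K$, so $\Gamma=LM$ and $R_0=K/M$. Corollary 1(b) gives a scheme with $P\le\Lambda^{\kappa_\delta}$ packets and $m$ transmissions, where
$$P\le m\le(1+\varepsilon)PK/M\le\varepsilon N.$$
Run $\lfloor N/m\rfloor$ copies of it on disjoint sets of packets. Give every transmission to a separate server, and let any unused servers send zero. The resulting scheme has $P'=P\lfloor N/m\rfloor$ packets, with
$$(1-2\varepsilon)\rho\le\frac{1-\varepsilon}{1+\varepsilon}\,\rho\le P'\le N.$$

Take each packet to be an element of the extension field $\mathbb E=\mathbb F_{q^N}$. The requested packets then form a matrix $\mathbf F\in\mathbb E^{L\times P'}$. If a set $\mathcal Z$ of $S$ servers straggles, (3) determines $\mathbf F$ modulo a space $\mathcal V_{\mathcal Z}\subseteq\mathbb E^{L\times P'}$. This space is spanned by the columns of $\mathbf C$ that belong to $\mathcal Z$, so its dimension is at most $S$.

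We construct $\mathbf H\in\mathbb E^{P'\times S}$ such that $\mathbf V\mapsto\mathbf V\mathbf H$ is injective on every $\mathcal V_{\mathcal Z}$, choosing one column at a time. For each $\mathcal Z$ on which the current map has a nonzero kernel, select a nonzero $\mathbf V_{\mathcal Z}$ in that kernel. Choose the next column $\mathbf h$ so that $\mathbf V_{\mathcal Z}\mathbf h\ne\mathbf 0$ for all these $\mathcal Z$. This is possible because at most $\binom NS<|\mathbb E|$ proper subspaces must be avoided. Every nonzero kernel loses at least one dimension at each step, so $S$ columns suffice.

Now cut each output into only $P'-S$ packets. Encode these into $P'$ packets by an injective $\mathbb E$-linear map into $\{\mathbf w:\mathbf w\mathbf H=\mathbf 0\}$, using the same map for all outputs. Each server can do this locally. When the scheme is applied to the encoded packets, linearity gives $\mathbf F\mathbf H=\mathbf 0$.

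Two candidates for $\mathbf F$ differ by an element of $\mathcal V_{\mathcal Z}$ that $\mathbf H$ annihilates, and hence they coincide. The user recovers $\mathbf F$ and inverts the common encoding. The rate is $(N-S)/(P'-S)$, which proves (20). Over $\mathbb F_q$, the subpacketization is $N(P'-S)\le N^2$. ∎

**Remark 4.** The converse in Theorem 5 is the gradient coding bound of [9] for one function. If $S/\rho$ stays bounded away from one, (20) is within a factor $1+O(\varepsilon)$ of it. Under the assumptions of the theorem, the other $L-1$ functions therefore add only an $O(\varepsilon)$ fraction to the communication.

## VI. Conclusions

We showed that the worst-case cost of about $LK/(L+M)$ in linearly separable computing comes from treating subfunction outputs as indivisible. With polynomially many packets and servers, the rate falls to $(1+o(1))\max\{L,K/M\}$ whenever $LM$ differs from $K$ by a fixed power of $K$. For all other parameters, it comes within an arbitrarily small power of $K$ of that value. Under the assumptions of Theorem 4, the subpacketization required by linear schemes is polynomial in $\min\{LM,K^2/(LM)\}$.

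Three questions are not settled here. The exponents in (19) are far apart. When $LM$ is close to $K$, our constant-factor scheme has quasi-polynomial size, and we do not know whether polynomial size suffices. Finally, our scheme generally uses many more servers than that of [1], and we have not determined the least number of servers that permits a nearly optimal rate.

## References

[1] K. K. K. Namboodiri, E. Peter, D. Malak, and P. Elia, "Fundamental limits of distributed computing for linearly separable functions," arXiv:2509.23447, 2025.

[2] K. K. K. Namboodiri, E. Peter, D. Malak, and P. Elia, "Fundamental limits of multi-user distributed computing of linearly separable functions," arXiv:2601.10603, 2026.

[3] R. Paturi and P. Pudlák, "Circuit lower bounds and linear codes," *J. Math. Sci.*, vol. 134, 2006.

[4] K. Wan, H. Sun, M. Ji, and G. Caire, "Distributed linearly separable computation," *IEEE Trans. Inf. Theory*, vol. 68, no. 2, 2022.

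[5] K. Wan, H. Sun, M. Ji, and G. Caire, "On the tradeoff between computation and communication costs for distributed linearly separable computation," *IEEE Trans. Commun.*, vol. 69, no. 11, 2021.

[6] Z. Zhang, K. Wan, M. Cheng, S. Shao, and G. Caire, "Distributed linearly separable computation with arbitrary heterogeneous data assignment," arXiv:2601.10177, 2026.

[7] A. Mathew and M. N. Krishnan, "Deterministic distributed linearly separable computation via nested cyclic codes," arXiv:2610.18184, 2026.

[8] R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, "Gradient coding: Avoiding stragglers in distributed learning," in *Proc. ICML*, 2017.

[9] M. Ye and E. Abbe, "Communication-computation efficient gradient coding," in *Proc. ICML*, 2018.

[10] H. Sun, "Capacity of generic symmetric distributed linear computation: The geometry of relations," arXiv:2611.09636, 2026.

[11] X. Cai, L. Guo, R. W. Yeung, and R. Zhang, "Cache-aided linear computation for distributed sources," arXiv:2610.20323, 2026.

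[12] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[13] S. Li, M. A. Maddah-Ali, Q. Yu, and A. S. Avestimehr, "A fundamental tradeoff between computation and communication in distributed computing," *IEEE Trans. Inf. Theory*, vol. 64, no. 1, 2018.

[14] Q. Yan, M. Cheng, X. Tang, and Q. Chen, "On the placement delivery array design for centralized coded caching scheme," *IEEE Trans. Inf. Theory*, vol. 63, no. 9, 2017.

[15] K. Shanmugam, A. M. Tulino, and A. G. Dimakis, "Coded caching with linear subpacketization is possible using Ruzsa-Szeméredi graphs," in *Proc. IEEE ISIT*, 2017.

[16] N. Alon, A. Moitra, and B. Sudakov, "Nearly complete graphs decomposable into large induced matchings and their applications," in *Proc. ACM STOC*, 2012.

[17] N. Nisan and A. Wigderson, "Hardness vs. randomness," *J. Comput. Syst. Sci.*, vol. 49, no. 2, 1994.
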